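# The Cost of Reparameterizing Away a Nonlinear Equality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Reparameterization methods remove constraints by mapping a ball onto the set that they define. Hom-PALM does this for convex inequalities and keeps nonlinear equalities in an outer penalty loop, under a Kurdyka–Łojasiewicz (KL) regularity condition with constant $\nu$. We determine what it costs to absorb an equality into the map as well. We consider one normalized equality with Lipschitz gradient on the unit ball of $\mathbb R^n$.

With $n$ or more parameters, some parameterization always sends stationary points to KKT points. Its optimal distortion, in the worst case over instances and dimensions, is $\exp(\Theta(\nu^{-2}))$. The lower bound already holds in dimension $\mathcal O(\nu^{-4})$, for any number of parameters.

With $n-1$ parameters, the case of a homeomorphism, the cost is far greater. For each fixed $n\ge7$, it is **undecidable** whether a homeomorphism exists. Among instances whose feasible set is diffeomorphic to a ball, the worst-case distortion grows **faster than every computable function** of $1/\nu$. A penalty method needs only polynomially many iterations in $1/\nu$ on the same instances. Our bounds concern the conditioning of parameterizations and are not oracle lower bounds.

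## 1 Introduction

A constrained problem becomes easier for gradient methods when its feasible set is a well-conditioned image of a ball. Projections are then explicit, and every iterate is feasible. Hom-PGD uses this idea for convex sets (Liu et al., 2025), and a later version treats nonconvex sets homeomorphic to a ball (Liu et al., 2026). The price is the distortion of the map, which enters the convergence bounds.

Hom-PALM (Anonymous, 2027) adds equality constraints. It reparameterizes the inequalities and handles nonlinear equalities by a proximal penalty loop. Under the KL regularity condition of Lin et al. (2022), its stated complexity is $\widetilde{\mathcal O}(\epsilon^{-3})$, compared with $\mathcal O(\epsilon^{-2})$ for gradient descent on a ball.

One might hope to remove the outer loop. The Hom-PALM paper shows that its gauge map turns affine equalities through the center into linear ones (Proposition B.3), so that the transformed feasible set is again a ball. KL regularity also constrains the geometry strongly. On $\mathbb R^n$, the analogous Polyak–Łojasiewicz (PŁ) condition makes the minimizers of a smooth function a contractible manifold, which becomes Euclidean after adding one variable (Boumal et al., 2026). Those theorems do not bound the distortion. Appendix A discusses related work further. We ask: *under the regularity that Hom-PALM already assumes, how well conditioned can a parameterization of the entire feasible set be?*

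We answer this for a single equality (Table 1).

▷ **With at least one redundant parameter, the optimal worst-case distortion is $\exp(\Theta(\nu^{-2}))$.** A flow attains the upper bound. For the lower bound, we construct a regular feasible set containing two points that only exponentially long paths can join.

▷ **Without a redundant parameter, there is no computable bound.** This already happens for one polynomial equality in seven variables, with linearly independent active constraints and a feasible set diffeomorphic to a ball.

**Table 1:** Handling one $\nu$-regular equality on the unit ball of $\mathbb R^n$.

| Approach | Parameters | Dimension | Worst-case dependence on $\nu$ | Reference |
|---|---|---|---|---|
| Quadratic penalty | $n$ | any | polynomially many iterations | known; Sec. 2.1 |
| Flow parameterization | $N\ge n$ | $n\ge2$ | distortion $\exp(\mathcal O(\nu^{-2}))$ | Thm. 1 |
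| Any $C^1$ parameterization | any $N$ | $n\ge C\nu^{-4}$ | distortion $\exp(\Omega(\nu^{-2}))$ | Thm. 2 |
| Any homeomorphism | $n-1$ | fixed $n\ge7$ | no computable distortion bound | Thm. 3 |

## 2 Problem Statement and Exact Parameterizations

Let $\mathcal B^n$ be the closed Euclidean unit ball, $n\ge2$. We study the problem left by the change of variables in Hom-PALM, with one equality:

$$\min_z f(z)\quad\text{s.t.}\quad z\in\mathcal B^n,\ \ \phi(z)=0.\tag{P}$$

The real-valued function $\phi$ has a Lipschitz gradient near $\mathcal B^n$, and $\mathcal K$ denotes the feasible set. Call a number $\mu$ *admissible at $z$* if $\mu\ge0$ and $\mu(1-\|z\|)=0$. A point $z\in\mathcal K$ is a KKT point if $\nabla f(z)+\eta\nabla\phi(z)+\mu z=0$ for some real $\eta$ and admissible $\mu$. The letters $c,C$ denote positive absolute constants.

**Definition 2.1 (Regular equality).** Let $0<\nu\le1$. The function $\phi$ is *$\nu$-regular* if, on $\mathcal B^n$, it takes both signs, satisfies $|\phi|\le1$ and $\|\nabla\phi\|\le1$, has a $1$-Lipschitz gradient, and obeys

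$$\|\operatorname{sign}(\phi(z))\nabla\phi(z)+\mu z\|\ge\nu\quad\text{whenever }\phi(z)\ne0\text{ and }\mu\text{ is admissible at }z.\tag{1}$$

It is *transversal* if $\nabla\phi(z)$ and $z$ are linearly independent at every $z\in\mathcal K\cap\partial\mathcal B^n$.

Inequality (1) is the KL condition in Assumption 5 of the Hom-PALM paper, divided by $|\phi|$. The three upper bounds only fix the scale of $\phi$.

**Definition 2.2 (Exact parameterization and distortion).** A $C^1$ map $\Psi$ of $\mathcal B^N$ onto $\mathcal K$ is *exact* if, for every $C^1$ objective $f$, it sends each stationary point of $\min_{\mathcal B^N}f\circ\Psi$ to a KKT point of (P). For any $C^1$ map onto $\mathcal K$, set

$$\kappa_2=\max_u\sigma_1(\mathrm J_\Psi(u)),\qquad\kappa_1=\min_u\sigma_{n-1}(\mathrm J_\Psi(u)),\qquad D(\Psi)=\kappa_2/\kappa_1 .$$

Here $\sigma_i$ is the $i$-th largest singular value of the $n\times N$ Jacobian, and $D=\infty$ if its rank is ever below $n-1$. For a possibly nonsmooth homeomorphism, set $D_{\rm Lip}(\Psi)=\operatorname{Lip}(\Psi)\operatorname{Lip}(\Psi^{-1})$.

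Exactness is the "$1\Rightarrow1$" property of Levin et al. (2025), stated for a ball.

### 2.1 Reparameterization and Penalty Background

The standard smoothness bound for $f\circ\Psi$ contains $\kappa_2^2$, and translating a gradient bound back to $\mathcal K$ loses a factor $1/\kappa_1$. The iteration bound for reparameterized gradient descent therefore contains $D(\Psi)^2$.

Penalty methods depend polynomially on $1/\nu$. To see this, suppose $f$ is $1$-Lipschitz and $1$-smooth, and let $\epsilon\le1$. By (1), every $\epsilon$-stationary point of $f+\phi^2/(\nu\epsilon)$ on $\mathcal B^n$ satisfies $2|\phi|/\epsilon\le1+\epsilon$. It is thus an $\epsilon$-KKT point. The range and smoothness constant of this function are $\mathcal O(1/(\nu\epsilon))$, so projected gradient descent finds such a point in $\mathcal O(\nu^{-2}\epsilon^{-4})$ steps.

## 3 Constructions

We first describe the parameterization and then the instance showing that its distortion has the optimal exponential order.

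### 3.1 A Flow Parameterization

Let $\phi$ be $\nu$-regular. Extend $\nabla\phi$ from the ball by nearest-point projection and mollify. This gives a smooth, $1$-Lipschitz field $g$ with $\|g\|\le1$ and $\|g-\nabla\phi\|\le\nu^2/200$ on $\mathcal B^n$.

Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Define

$$a=\langle g,z\rangle,\quad Y=g-az,\quad b=\frac\nu2\chi\Big(\frac{\|Y\|}\nu\Big),\qquad X=Y+\Big(\operatorname{sign}(a)\,b+\frac{\nu^2}{32}\phi\Big)z.\tag{2}$$

The *flow parameterization* sends $z\in\mathcal B^n$ to the point where its $X$-orbit meets $\{\phi=0\}$. The last term of (2) makes $X$ transverse to the sphere at infeasible points, which prevents spurious stationary points there.

### 3.2 A Layered Hard Instance

Fix an integer $k\ge1$ and let $q=800(k+3)$. Lemma D.1 provides frequencies $\omega_1,\dots,\omega_q\in[0,1]$ with

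$$\rho(u):=\frac1q\sum_{i=1}^q(1-\cos\omega_iu)\ge\frac1{20}\qquad\text{for }1\le|u|\le2^k.\tag{3}$$

The unit vectors $\Gamma(u)=q^{-1/2}(\cos\omega_iu,\sin\omega_iu)_{i\le q}$ satisfy $\|\Gamma(u)-\Gamma(v)\|^2=2\rho(u-v)$. Thus $\Gamma([0,2^k])$ is a long curve whose distant parts stay apart.

**Layers.** Set $T=32(k+1)$ and give layer $j\le T$ the speed $s_j=2^{\lceil j/32\rceil-1}$. For a position $\theta\in[0,1]$ and a depth $\tau\in\{32,\dots,T\}$, define

$$p(\theta,\tau)=\Big(\mathbf 1\{j\le\tau\}\,\big(1,\Gamma(s_j\theta)\big)\Big)_{j=1}^T .$$

For any $n>T(2q+1)$, pad these vectors with zeros so that they lie in $\mathbb R^{n-1}$. Let $\mathcal X$ be their convex hull, and let $\mathcal G=\{p(\theta,T):\theta\in[0,1]\}$ be the full-depth curve. Write points of $\mathcal X$ as $w=(m_j,y_j)_{j\le T}$, with $m_j\in\mathbb R$ and $y_j\in\mathbb R^{2q}$.

**Potential.** Put $\delta=1/128$, $\lambda=960/\delta^2$ and $\psi(m)=8\delta^{-2}(m-1+\delta)_+^2$. With $m_0=1$, define

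$$S_j=m_j^2-\|y_j\|^2,\qquad Q(m)=\sum_{j=1}^T\Big(\frac{m_j^2}2-\psi(m_{j-1})m_j\Big),\qquad U(w)=\lambda\sum_{j=1}^TS_j+Q(m).$$

The term $S_j$ penalizes disagreement about $\theta$ at speed $s_j$. The term $Q$ fills a layer once the preceding one is nearly full.

On $\mathcal G$, the function $U$ has the constant value $U^*=Q(1,\dots,1)$. Each coordinate interacts with at most two others. Hence $\nabla U$ is $\Lambda$-Lipschitz on $\mathcal X$ for an absolute constant $\Lambda\ge1$. Define the Moreau envelope

$$V(x)=\min_{w\in\mathcal X}\big\{U(w)-U^*+\Lambda\|x-w\|^2\big\}.\tag{4}$$

**Equality.** Set

$$\varepsilon_0=\frac1{12800\Lambda},\quad\beta=\frac1{2000\Lambda},\quad r=\sqrt{2T},\quad H=\frac r\beta,\quad R=\sqrt{r^2+H^2}.$$

For $(x,\xi)\in\mathbb R^{n-1}\times\mathbb R$, let

$$\Phi(x,\xi)=V(x)-\varepsilon_0+\frac{(\xi+H)^2+R^2-\|x\|^2-\xi^2}{2H},\qquad\phi(z)=\frac{\Phi(Rz)}{14\Lambda R^2}.\tag{5}$$

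## 4 Theoretical Guarantees and Lower Bounds

### 4.1 Parameterizations with Redundant Variables

**Theorem 1.** *For every $\nu$-regular $\phi$, the flow parameterization is an exact $C^1$ retraction of $\mathcal B^n$ onto $\mathcal K$, and*

$$e^{-C/\nu^2}\le\kappa_1\le\kappa_2\le e^{C/\nu^2}.$$

*Exact parameterizations with the same bounds exist for every $N\ge n$.*

**Theorem 2.** *There are absolute constants $c,C,\nu_0>0$ such that, for every $\nu\le\nu_0$ and $n\ge C\nu^{-4}$, some $\nu$-regular transversal $\phi$ on $\mathcal B^n$ has the following properties.*

*(i) There are two feasible points such that every path joining them in $\{z\in\mathcal B^n:|\phi(z)|\le c\nu^2\}$ has length at least $e^{c/\nu^2}$.*

*(ii) For every $N$, every $C^1$ map of $\mathcal B^N$ onto $\mathcal K$ has distortion at least $e^{c/\nu^2}$.*

The proofs are in Appendices C and D.

**Remarks. (a)** The bounds match up to the constant in the exponent. In this worst-case sense, further redundant parameters after the first do not help. **(b)** Part (ii) does not assume exactness. **(c)** Part (i) also applies to nonsmooth and slightly infeasible maps. If a map from a unit ball into the set in (i) reaches both points, its Lipschitz constant is at least $e^{c/\nu^2}/2$.

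**Proof idea.** To match Theorem 1, each doubling of length must add only a constant to the range of the potential, while its slope and curvature bounds stay fixed. A direct layered construction risks spurious stationary points where the fine layers agree with each other but disagree with the coarse layers. On the convex hull $\mathcal X$, all layers come from one probability distribution. We can then descend either by removing layers in which that distribution is dispersed, or by moving it to a common position and filling the next layer. The envelope (4) extends this descent property beyond $\mathcal X$.

### 4.2 Homeomorphic Parameterizations

A *polynomial instance* is a pair $(\phi,k)$ in which $k$ is a positive integer and $\phi$ is a $1/k$-regular transversal polynomial with rational coefficients.

**Theorem 3.** *Fix $n\ge7$.*

*(i) No algorithm decides whether the feasible set of a polynomial instance in $n$ variables is homeomorphic to a ball.*

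*(ii) Let $F:\mathbb N\to\mathbb N$ be computable. For all sufficiently large $k$, there is a polynomial instance $(\phi,k)$ whose feasible set is diffeomorphic to $\mathcal B^{n-1}$, but for which every homeomorphism $\Psi:\mathcal B^{n-1}\to\mathcal K$ has $D_{\rm Lip}(\Psi)>F(k)$. Every exact parameterization of this instance with $n-1$ parameters also has $D(\Psi)>F(k)$.*

The proof is in Appendix E.

**Remarks. (a)** On these same instances, Theorem 1 achieves distortion $e^{\mathcal O(k^2)}$ with one more parameter. **(b)** The dimension is fixed, but the degree of $\phi$ is unrestricted. **(c)** Deriving noncomputable geometric growth from topological undecidability follows Nabutovsky (1995). What we add is that the phenomenon survives KL regularity, even though regularity gives an explicit Lipschitz bound for a contraction of $\mathcal K$. The obstruction lies in the boundary of $\mathcal K$, where the equality meets the inequality.

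## 5 Limitations

Our lower bounds concern the constants in reparameterization guarantees. They do not determine the optimal exponent of $\epsilon$ for finding KKT points. Theorem 1 treats one equality, and evaluating its map requires integrating a flow. Theorem 2 needs the dimension to grow polynomially with $1/\nu$, and we do not claim that its constraint can be evaluated efficiently. Theorem 3 does not address $n\le6$.

## A Related Work

**Regular equalities.** Conditions like (1) underlie the augmented Lagrangian and penalty analyses of Sahin et al. (2019) and Lin et al. (2022). Related conditions appear in Xiao et al. (2025), Goyens and Grapiglia (2026), and Zuo et al. (2026). These works use regularity to drive iterates toward feasibility. We use it to study a parameterization of all feasible points.

**Geometry of PŁ functions.** The closest work is Boumal et al. (2026), extended by Sontag (2026). For smooth PŁ functions on $\mathbb R^n$, they show that the endpoint map of gradient flow is a trivial bundle over a contractible manifold. That manifold need not be Euclidean, but its product with a line is. Theorem 1 adapts the endpoint-map idea to a domain with boundary, adding exactness and quantitative bounds. Theorems 2 and 3 show how large the distortion must be. The use of contractible manifolds whose product with an interval is a ball goes back to Mazur (1961).

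**Hard instances.** Nesterov's Chebyshev–Rosenbrock function produces an exponentially long curve by frequency doubling (Jarre, 2013). Our task is to achieve such growth while retaining (1) on the entire ball. The function $Q$ uses the gating idea of Carmon et al. (2020), and Yue et al. (2023) use chain constructions for PŁ oracle lower bounds. The curve $\Gamma$ consists of random Fourier features (Rahimi and Recht, 2007).

## B Preliminaries

Only the proof of Theorem 3 uses the following published results.

**Fact B.1 (Smale; Milnor, 1965, §9).** A compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a ball.

**Fact B.2 (Kervaire, 1969, Theorems 1 and 3).** Let $d\ge6$, and let $G$ be a finitely presented group with $H_1(G;\mathbb Z)=H_2(G;\mathbb Z)=0$. There is a compact contractible smooth $d$-manifold $W$ with $\pi_1(\partial W)\cong G$.

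**Fact B.3 (Adian, Rabin, Novikov; see Rabin, 1958, and Chernavsky and Leksine, 2006).** From a Turing machine $M$, one can compute a finite presentation of a group $G_M$ with $H_1(G_M;\mathbb Z)=H_2(G_M;\mathbb Z)=0$, such that $G_M$ is trivial exactly when $M$ halts on the empty tape.

**Fact B.4 (see Basu et al., 2006).** First-order sentences over the real field with rational coefficients are decidable. A triangulation of a compact semialgebraic set defined over $\mathbb Q$ can be computed.

**Fact B.5 (Radó, 1962).** The longest running time of a binary Turing machine with at most $s$ states that halts on the empty tape eventually exceeds every computable function of $s$.

## C Proof of Theorem 1

**The gradient does not vanish.** The set $\{z\in\mathcal B^n:\|\nabla\phi(z)\|<\nu\}$ is relatively open. By (1), $\phi$ vanishes on it, and therefore so does $\nabla\phi$. It thus equals the closed set $\{\nabla\phi=0\}$. Since $\phi$ is nonconstant, the set is empty, and $\|\nabla\phi\|\ge\nu$ on $\mathcal B^n$.

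**The field increases $\phi$.** Wherever $\|Y\|\le\nu/2$ in the ball,

$$|a|\ge\|g\|-\|Y\|\ge0.49\nu .$$

Hence $\operatorname{sign}(a)b$ is smooth near $\mathcal B^n$, and $X$ is $C^1$ there. On the ball, $\|Y\|\le1$, $\|\mathrm J_Y\|\le4$ and $\|\nabla b\|\le2\max|\chi'|$. It follows that $\|X\|\le2$ and $\|\mathrm J_X\|\le C$.

We have $\langle Y,g\rangle=\|g\|^2-a^2\ge\|Y\|^2$. Either $\|Y\|\ge\nu/4$, or $b|a|\ge0.24\nu^2$. In both cases,

$$\langle X,\nabla\phi\rangle\ge\|Y\|^2+b|a|-\frac{\nu^2}{32}-\frac{\nu^2}{100}\ge\frac{\nu^2}{50}.\tag{6}$$

**The field crosses the sphere in the correct direction.** Let $\|z\|=1$ and $\phi(z)\ne0$. Suppose $b>0$ and $a$ has the opposite sign to $\phi$. Then (1) with $\mu=|a|$ gives

$$\nu\le\|\nabla\phi-az\|\le\|Y\|+\nu^2/200<\nu,$$

a contradiction. Since $\langle X,z\rangle=\operatorname{sign}(a)b+\nu^2\phi/32$ on the sphere, we conclude that

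$$\phi(z)\langle X(z),z\rangle>0\qquad\text{when }\|z\|=1\text{ and }\phi(z)\ne0.\tag{7}$$

**The map and its Jacobian.** Work on a neighborhood of the ball where $\langle X,\nabla\phi\rangle>0$, so that each orbit meets $\{\phi=0\}$ at most once. Flow backward from $z$ if $\phi(z)>0$ and forward if $\phi(z)<0$. By (7), the orbit stays in $\mathcal B^n$ until $\phi$ vanishes. By (6), this takes time at most $50/\nu^2$. Thus $\Psi$ is a retraction onto $\mathcal K$.

The implicit function theorem shows that the hitting time and $\Psi$ are $C^1$, with

$$\mathrm J_\Psi(z)=PA,\qquad P=I-\frac{X\nabla\phi^\top}{\langle X,\nabla\phi\rangle}\bigg|_{\Psi(z)} .$$

Here $A$ is the derivative of the flow with time held fixed at the hitting time. Grönwall's inequality gives $\|A\|,\|A^{-1}\|\le e^{C/\nu^2}$.

The matrix $P$ is a projection onto $\nabla\phi(\Psi(z))^\perp$, and $\|P\|\le1+100/\nu^2$. This bounds $\kappa_2$. On the $(n-1)$-dimensional subspace $A^{-1}(\operatorname{range}P)$, the Jacobian agrees with $A$, which bounds $\kappa_1$. Also $\mathrm J_\Psi(z)X(z)=0$, because $\Psi$ is constant along orbits.

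**Exactness.** Suppose $\mathrm J_\Psi(z)^\top\nabla f(\Psi(z))+\mu z=0$ with $\mu$ admissible.

If $\mu=0$, then $\nabla f(\Psi(z))$ is orthogonal to the range of $P$. It is a multiple of $\nabla\phi(\Psi(z))$, so $\Psi(z)$ is a KKT point.

If $\mu>0$, then $\|z\|=1$, and taking the inner product with $X(z)$ gives $\langle X(z),z\rangle=0$. By (7), $\phi(z)=0$. Hence $\Psi(z)=z$ and $\mathrm J_\Psi(z)=P$. Since $P^\top\nabla f=\nabla f+\eta\nabla\phi$ for some $\eta$, the stationarity equation is the KKT condition.

For $N>n$, precompose $\Psi$ with the coordinate projection $\mathcal B^N\to\mathcal B^n$. This projection sends stationary points to stationary points and leaves the nonzero singular values unchanged. ∎

## D Proof of Theorem 2

### D.1 The Long Curve

**Lemma D.1.** *There are frequencies satisfying (3). With $\alpha=\frac1{2q}\sum_i\omega_i^2$, they also satisfy*

$$\rho(u)\le\alpha u^2\ \text{ and }\ \rho(2u)\le4\rho(u)\ \text{ for all }u,\qquad\rho(u)\ge\tfrac23\alpha u^2\ \text{ for }|u|\le2.\tag{8}$$

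*Proof.* Choose the frequencies independently and uniformly from $[0,1]$. For $u\ge1$, we have $\mathbb E\rho(u)=1-(\sin u)/u>0.15$. Hoeffding's inequality gives

$$\mathbb P(\rho(u)<0.1)\le e^{-q/800}=e^{-k-3}.$$

A grid of spacing $1/20$ in $[1,2^k]$ has at most $20\cdot2^k<e^{k+3}$ points. Some choice of frequencies therefore has $\rho\ge0.1$ on the whole grid. As $\rho$ is even and $1$-Lipschitz, (3) follows.

For (8), use $1-\cos x\le x^2/2$ and $1-\cos2x\le4(1-\cos x)$, together with $1-\cos x\ge x^2/3$ for $|x|\le2$. ∎

### D.2 Descent on the Convex Hull

**Lemma D.2.** *For every $w\in\mathcal X$, there is $w'\in\mathcal X$ such that $\Delta=\langle\nabla U(w),w-w'\rangle$ satisfies $\Delta\ge\frac13\|w-w'\|^2$, and either $\Delta\ge\delta/2$ or $w'\in\mathcal G$.*

*Proof.* Write $w=\mathbb E\,p(\theta,\tau)$ for a finitely supported random pair, and let $(\tilde\theta,\tilde\tau)$ be an independent copy. Put $\rho_j(u)=\rho(s_ju)$. Then $m_j=\mathbb P(\tau\ge j)$ is nonincreasing, $\|y_j\|\le m_j$, and

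$$S_j=\mathbb E\big[\mathbf 1\{\tau\ge j\}\mathbf 1\{\tilde\tau\ge j\}\rho_j(\theta-\tilde\theta)\big].\tag{9}$$

With $m_{T+1}=0$, we have $\partial_jQ=m_j-\psi(m_{j-1})-\psi'(m_j)m_{j+1}$. Consequently,

$$\begin{aligned}
\partial_jQ&\ge m_j-24/\delta&&\text{always},\\
\partial_jQ&=m_j&&\text{if }m_{j-1}\le1-\delta,\\
\partial_jQ&\le-1&&\text{if }m_{j-1}\ge1-\delta/2.
\end{aligned}\tag{10}$$

Call layer $j$ *concentrated* if, for some $\theta_0$,

$$\mathbb P(\tau\ge j,\ s_j|\theta-\theta_0|<1)\ge1-2\delta .$$

Layer $32$ is concentrated, with $\theta_0=1/2$. Let $t\ge32$ be the last concentrated layer.

**Case 1: $m_{t+1}\ge1-\delta$.** Let $t+1,\dots,t+h$ be the layers after $t$ with $m_j\ge1-\delta$. None is concentrated. For each of them and every $\theta_0$, we therefore have $\mathbb P(\tau\ge j,\ s_j|\theta-\theta_0|\ge1)\ge\delta$. Equations (3) and (9) give $S_j\ge m_j\delta/20\ge\delta/40$.

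Take $w'=\mathbb E\,p(\theta,\min\{\tau,t\})$, which erases all layers after $t$. By (10), at most $h+1\le2h$ of these layers have $\partial_jQ\ne m_j$. Hence

$$\Delta=\sum_{j>t}(2\lambda S_j+m_j\partial_jQ)\ge\sum_{j>t}m_j^2+h\Big(\frac{\lambda\delta}{20}-\frac{48}\delta\Big)=\sum_{j>t}m_j^2 .$$

The last sum is at least $\frac12\|w-w'\|^2$ and at least $(1-\delta)^2$. This proves the lemma in Case 1.

**Case 2: $m_{t+1}<1-\delta$.** This case includes $t=T$. Let $A$ be an event witnessing the concentration of layer $t$. Define

$$\theta^*=\mathbb E[\theta\mid A],\qquad E_j=\mathbb E\big[\mathbf 1\{\tau\ge j\}\rho_j(\theta-\theta^*)\big],\qquad E_{T+1}=0 .$$

We first prove

$$S_j\ge\tfrac54E_j\qquad(j\le t).\tag{11}$$

Split $E_j=e+e'$ into the contributions from $A$ and from $A'=\{\tau\ge j\}\setminus A$. Note that $\mathbb P(A')\le2\delta$.

If both copies lie in $A$, then $s_j|\theta-\tilde\theta|\le2$. By (8) and the variance identity, these pairs contribute to (9) at least

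$$\tfrac23\alpha s_j^2\cdot2\,\mathbb P(A)\,\mathbb E\big[\mathbf 1_A(\theta-\theta^*)^2\big]\ge\tfrac43\mathbb P(A)\,e .$$

For mixed pairs, the triangle inequality for $\Gamma$ and the bound $(x+y)^2\le\frac32x^2+3y^2$ give

$$\rho_j(\theta-\tilde\theta)\ge\tfrac23\rho_j(\theta-\theta^*)-2\rho_j(\tilde\theta-\theta^*).$$

Apply this with the first copy in $A'$ and the second in $A$. The two orders together contribute at least $\frac43\mathbb P(A)e'-8\delta e$. The remaining pairs contribute nonnegatively. Since $\frac43(1-2\delta)-8\delta=\frac54$, we obtain (11).

Next, if $t<T$, each of the $32$ indices $j=t-31,\dots,t$ has $s_{t+1}\in\{s_j,2s_j\}$. Thus $E_{t+1}\le4E_j$ by (8). For every $t\le T$, it follows that

$$E_{t+1}\le\tfrac18\sum_{j\le t}E_j.\tag{12}$$

Let $\ell$ be the largest index in $\{1,\dots,T\}$ with $m_{\ell-1}\ge1-\delta/2$. Then $32\le\ell\le t+1$. Define $w'=(m_j',y_j')_j$ by

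$$m_j'=\begin{cases}1,&j\le\ell,\\ m_j,&\ell<j\le t+1,\\0,&j>t+1,\end{cases}\qquad y_j'=m_j'\,\Gamma(s_j\theta^*).$$

The sequence $m'$ is nonincreasing and $m'_{32}=1$, so $w'\in\mathcal X$. Differentiating $S_j$ gives $\langle\nabla S_j,w-w'\rangle=2(S_j-m_j'E_j)$. By (11), (12) and $\lambda\ge9$,

$$2\lambda\sum_j(S_j-m_j'E_j)\ge2\lambda\Big(\tfrac14\sum_{j\le t}E_j-E_{t+1}\Big)\ge2\sum_{j\le t+1}E_j .$$

By (10),

$$\langle\nabla Q,m-m'\rangle\ge\sum_{j\le\ell}(1-m_j)+\sum_{j>t+1}m_j^2\ge\|m-m'\|^2.\tag{13}$$

Jensen's inequality gives $\|y_j-m_j\Gamma(s_j\theta^*)\|^2\le2E_j$. Hence $\|y_j-y_j'\|^2\le4E_j+2(m_j-m_j')^2$ for $j\le t+1$. For later layers, $\|y_j-y_j'\|\le m_j=|m_j-m_j'|$. Combining these bounds,

$$\|w-w'\|^2\le3\|m-m'\|^2+4\sum_{j\le t+1}E_j\le3\Delta .$$

If $\ell=T$, then $w'\in\mathcal G$. Otherwise $m_\ell<1-\delta/2$, and (13) gives $\Delta\ge\delta/2$. ∎

### D.3 Properties of the Envelope

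**Lemma D.3.** *The function $V$ has a $6\Lambda$-Lipschitz gradient, vanishes on $\mathcal G$, and satisfies $\|\nabla V\|^2\le4\Lambda V$. If $\|\nabla V(x)\|\le1/30$, then*

$$\operatorname{dist}(x,\mathcal G)\le4\|\nabla V(x)\|,\qquad V(x)\le8\Lambda\|\nabla V(x)\|^2 .$$

*Proof.* Suppose $v\in\nabla U(w)+\mathrm N_{\mathcal X}(w)$ and $\|v\|\le1/30$, where $\mathrm N_{\mathcal X}$ is the normal cone. For the point $w'$ of Lemma D.2,

$$\tfrac13\|w-w'\|^2\le\Delta\le\|v\|\,\|w-w'\|.$$

Thus $\|w-w'\|\le3\|v\|$ and $\Delta\le3\|v\|^2<\delta/2$, which forces $w'\in\mathcal G$. Smoothness gives

$$U(w)-U^*\le\Delta+\tfrac\Lambda2\|w-w'\|^2\le(3+4.5\Lambda)\|v\|^2.\tag{14}$$

Taking $v=0$ at a minimizer shows that $\min_{\mathcal X}U=U^*$. In particular, $V=0$ on $\mathcal G$.

The objective in (4) is $\Lambda$-strongly convex in $w$, so its minimizer $w(x)$ is unique and $2$-Lipschitz. Danskin's theorem and optimality give

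$$\nabla V(x)=2\Lambda(x-w(x))\in\nabla U(w(x))+\mathrm N_{\mathcal X}(w(x)).$$

This gradient is $6\Lambda$-Lipschitz, and $V(x)\ge\Lambda\|x-w(x)\|^2=\|\nabla V(x)\|^2/(4\Lambda)$. The last two claims follow from $\|w-w'\|\le3\|v\|$ and (14), with $v=\nabla V(x)$. ∎

**Lemma D.4.** *Every path from $p(0,T)$ to $p(1,T)$ in $\{V\le2\varepsilon_0\}$ has length at least $(2^{k-1}-1)/10$.*

*Proof.* Along the path, Lemma D.3 gives $\|\nabla V\|\le1/40$, and hence distance at most $0.1$ from $\mathcal G$. The block $y_T$ therefore travels from $\Gamma(0)$ to $\Gamma(2^k)$ within distance $0.1$ of $\Gamma([0,2^k])$.

By (3), points of this curve whose parameters differ by at least one are more than $0.3$ apart. For every integer $0\le i<2^k$, the closed $0.1$-neighborhoods of $\Gamma([0,i])$ and $\Gamma([i+1,2^k])$ are thus disjoint. By connectedness, $y_T$ must visit the closed $0.1$-neighborhood of $\Gamma([i,i+1])$. The $2^{k-1}$ such neighborhoods with $i$ even are pairwise at least $0.1$ apart. ∎

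### D.4 Regularity of the Equality

**Lemma D.5.** *The function $\phi$ in (5) is transversal and $\nu_k$-regular, where $\nu_k=\beta/(14\Lambda R)=\Theta(k^{-1/2})$.*

*Proof.* We work with $\Phi$ on the ball of radius $R$. Its gradient is

$$\nabla\Phi(x,\xi)=\big(\nabla V(x)-x/H,\ 1\big),$$

so $\|\nabla\Phi\|\ge1$. It remains to check (1) on the sphere.

If $\Phi\le0$, then $(\xi+H)^2\le2H\varepsilon_0<H^2$, so $\xi<0$. For $\mu\ge0$, the last coordinate of $-\nabla\Phi+\mu(x,\xi)$ is then at most $-1$.

For the other sign, we claim that on the sphere

$$\mu\ge0\ \text{ and }\ \|\nabla\Phi+\mu(x,\xi)\|<\beta\quad\Longrightarrow\quad\Phi<0.\tag{15}$$

Assume the left side. All points of $\mathcal X$ have norm at most $r$. If $\|x\|\ge2r$, then

$$\langle\nabla V(x)+(\mu-1/H)x,\ x\rangle\ge(\Lambda-1/H)\|x\|^2\ge\tfrac12\|x\|^2,$$

contradicting the assumed norm bound. Therefore $\|x\|<2r$, and $|\xi|\ge\sqrt{H^2-3r^2}\ge3H/4$.

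Now $|1+\mu\xi|<\beta$ gives $\xi<0$ and $\mu\le2/H$. It follows that $\|\nabla V(x)\|<\beta+2r/H=3\beta$. Lemma D.3 yields $V(x)\le72\Lambda\beta^2$ and $\operatorname{dist}(x,\mathcal G)\le1$. All points of $\mathcal G$ have norm $r$, so

$$|\xi+H|=\frac{|r^2-\|x\|^2|}{H-\xi}\le\frac{3r}H=3\beta .$$

Hence $\Phi\le77\Lambda\beta^2-\varepsilon_0<0$, which proves (15).

These arguments establish the analogue of (1) for $\Phi$, with constant $\beta$. Both apply when $\Phi=0$, which proves transversality.

For $x\in\mathcal G$, we have $\Phi(x,-H)=-\varepsilon_0$, while $\Phi(0,0)>0$. Thus $\Phi$ takes both signs. On the ball, its gradient is $7\Lambda$-Lipschitz and has norm at most $4\Lambda R+R/H+1\le7\Lambda R$. Since $\Phi$ has a zero, $|\Phi|\le14\Lambda R^2$. The rescaling in (5) gives Definition 2.1 with constant $\nu_k$. ∎

### D.5 Length and Distortion

Given small $\nu$, choose the largest $k$ with $\nu_k\ge\nu$. Then $k=\Theta(\nu^{-2})$, and the construction works whenever $n>T(2q+1)=\Theta(\nu^{-4})$.

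The two points $R^{-1}(p(\theta,T),-H+\varepsilon_0)$ with $\theta\in\{0,1\}$ are feasible. On the ball of radius $R$, the inequality $\Phi\le\varepsilon_0$ implies $V\le2\varepsilon_0$. Moreover, $\varepsilon_0/(14\Lambda R^2)\ge c\nu^2$. By Lemma D.4, every path in part (i) has length at least

$$\mathcal L=\frac{2^{k-1}-1}{10R}=e^{\Omega(\nu^{-2})}.$$

For (ii), join preimages of the two points by a segment in $\mathcal B^N$. Its image is a feasible path of length at most $2\kappa_2$, so $\kappa_2\ge\mathcal L/2$.

We may assume $\kappa_1>0$. Since $\phi\circ\Psi=0$, the range of $\mathrm J_\Psi$ is then $\nabla\phi^\perp$. We have $\partial_n\phi=1/(14\Lambda R)\ge\nu$ and $\|\nabla\phi\|\le1$. The orthogonal projection of $e_1$ onto $\nabla\phi^\perp$ therefore has norm at least $\nu$. Thus the first coordinate $\Psi_1$ satisfies $\|\nabla\Psi_1\|\ge\nu\kappa_1$ everywhere.

The function $\Psi_1(u)+3\|u\|^2$ is at most $1$ at the origin and at least $2$ on the sphere. It has an interior minimizer, at which $\|\nabla\Psi_1\|\le6$. Hence $\kappa_1\le6/\nu$, and $D(\Psi)\ge\nu\mathcal L/12=e^{\Omega(\nu^{-2})}$. ∎

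## E Proof of Theorem 3

For a polynomial instance, $\mathcal K$ is a compact smooth manifold with boundary $\mathcal K\cap\partial\mathcal B^n$. It is contractible, because Theorem 1 makes it a retract of a ball.

### E.1 Realizing Contractible Manifolds

**Lemma E.1.** *For $n\ge7$, every compact contractible smooth $(n-1)$-manifold $W$ is diffeomorphic to the feasible set of a polynomial instance in $n$ variables.*

*Proof.* Choose a smooth $\varrho\ge0$ on $W$ that vanishes exactly on $\partial W$ and has nonzero differential there. Extend it with negative values to an outer collar. Zero is a regular value of $t^2-\varrho(w)$, so

$$E=\{(w,t):t^2\le\varrho(w)\}$$

is a compact smooth $n$-manifold. It deformation retracts onto $W$.

Its boundary consists of two copies of $W$ glued along $\partial W$. By Lefschetz duality, $\partial W$ has the homology of a sphere and is connected. Van Kampen's theorem shows that $\partial E$ is simply connected. Fact B.1 now identifies $E$ with $\mathcal B^n$.

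Let $\phi_0$ be the coordinate $t$ under this identification. Its zero set is a copy of $W$. We claim that $\phi=\phi_0$ satisfies

$$\nabla\phi\ne0\ \text{ on }\mathcal B^n,\qquad\big(\|z\|=1\text{ and }\nabla\phi(z)=\mu z\big)\ \Longrightarrow\ \mu\phi(z)>0.\tag{16}$$

The first condition holds because $dt\ne0$. The hypothesis of the second says that $dt=\mu'(2t\,dt-d\varrho)$, where $\mu'$ is a positive multiple of $\mu$. Hence $2\mu't=1$, as required.

By compactness, (16) and the presence of both signs persist in a convex $C^1$-neighborhood of $\phi_0$. Choose a rational polynomial $\phi$ in that neighborhood. Along the segment from $\phi_0$ to $\phi$, condition (16) makes zero a regular value on both the ball and the sphere. Thus $\phi$ is transversal, and Ehresmann's theorem for manifolds with boundary shows that its zero set is diffeomorphic to $W$.

Condition (16) also gives $s\nabla\phi(z)+\mu z\ne0$ whenever $\|z\|=1$, $s=\pm1$, $s\phi(z)\ge0$ and $\mu\ge0$. These conditions are closed, and the norm tends uniformly to infinity with $\mu$. The norm therefore has a positive lower bound, as does $\|\nabla\phi\|$ on the ball. After division by a large integer, $\phi$ is $1/k$-regular for some $k$. ∎

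### E.2 Certifying Large Distortion

**Lemma E.2.** *There is a procedure that takes a polynomial instance and an integer $D\ge1$, and halts exactly when no homeomorphism $\mathcal B^{n-1}\to\mathcal K$ has $D_{\rm Lip}\le D$.*

*Proof.* Compute nested finite sets $\mathcal N_i$ of rational points in $\mathcal B^{n-1}$, each $1/i$-dense and containing $\pm e_1$. Let $\Sigma_i$ assert that there are $\kappa\ge0$ and points $x_u\in\mathcal K$, $u\in\mathcal N_i$, such that

$$\kappa\|u-v\|\le\|x_u-x_v\|\le D\kappa\|u-v\|\qquad(u,v\in\mathcal N_i),$$

and every point of $\mathcal K$ is within $D\kappa/i$ of some $x_u$. Each sentence is decidable by Fact B.4. The procedure tests them in order and halts at the first false one.

If the homeomorphism exists, all the sentences are true.

Conversely, suppose they are all true. The pair $\pm e_1$ forces $\kappa\le1$. Along a diagonal subsequence, the witnesses for $\kappa$ and for each $x_u$ converge. The limit extends to a map $\Psi:\mathcal B^{n-1}\to\mathcal K$ satisfying the displayed inequalities.

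For $i\ge j$, the witnesses of $\Sigma_i$ indexed by $\mathcal N_j$ are $2D/j$-dense in $\mathcal K$. This passes to the limit, so the compact image of $\Psi$ is all of $\mathcal K$. Since $\mathcal K$ is not a point, the limiting $\kappa$ is positive. Hence $\Psi$ is a homeomorphism with $D_{\rm Lip}\le D$. ∎

**Lemma E.3.** *For a polynomial instance $(\phi,k)$, every exact parameterization with $n-1$ parameters and finite distortion is a homeomorphism, and $D_{\rm Lip}(\Psi)\le e^{Ck^2}D(\Psi)$.*

*Proof.* The Jacobian is injective, so interior points map to interior points of $\mathcal K$. For $\|u\|=1$, choose a linear $f$ with $\mathrm J_\Psi(u)^\top\nabla f=-u$. Then $u$ is stationary, and $\Psi(u)$ is a KKT point. The gradient $\nabla f$ is not normal to $\mathcal K$, so the ball constraint must be active.

Thus $\Psi$ also sends boundary to boundary and is a local diffeomorphism of manifolds with boundary. By compactness it is a covering map. Since $\mathcal K$ is simply connected, it is a diffeomorphism.

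Applying the retraction of Theorem 1 to a segment joins any $z,z'\in\mathcal K$ by a feasible path of length at most $e^{Ck^2}\|z-z'\|$. The inverse of $\Psi$ multiplies path lengths by at most $1/\kappa_1$. Hence $\operatorname{Lip}(\Psi^{-1})\le e^{Ck^2}/\kappa_1$, while $\operatorname{Lip}(\Psi)\le\kappa_2$. ∎

### E.3 Reduction from the Halting Problem

Given a Turing machine $M$, compute the presentation of $G_M$ from Fact B.3. Fact B.4 lets us enumerate polynomial instances in $n$ variables and compute a presentation of $\pi_1(\partial\mathcal K)$ for each. Search in parallel over instances and finite sequences of Tietze transformations for an isomorphism with $G_M$.

Fact B.2 and Lemma E.1 guarantee that the search succeeds. We have therefore computed an instance $(\phi_M,k_M)$ with $\pi_1(\partial\mathcal K_M)\cong G_M$.

If $M$ halts, Fact B.1 shows that $\mathcal K_M$ is diffeomorphic to $\mathcal B^{n-1}$. Otherwise its boundary is not simply connected, so it is not homeomorphic to a ball. This proves (i).

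For (ii), define $h(M,D)$ by running $M$ in parallel with the procedure of Lemma E.2 for $(\phi_M,k_M)$ and $D$. Return the running time of $M$ if it halts first, and zero otherwise. One of the two computations always halts, so $h$ is total and computable. If $\mathcal K_M$ admits a homeomorphism with $D_{\rm Lip}\le D$, then $h(M,D)$ is the running time of $M$.

We may assume that $F$ is positive and nondecreasing. Write $|M|$ for the number of states, and set $k(s)=s+\max_{|M|\le s}k_M$. The function

$$s\longmapsto\max_{|M|\le s}h\big(M,F(k(s+1))\big)$$

is computable. By Fact B.5, for all large $s$, some halting machine $M$ with $|M|\le s$ runs longer than this value. Its feasible set is diffeomorphic to a ball, yet admits no homeomorphism with $D_{\rm Lip}\le F(k(s+1))$.

For every $k$ with $k(s)\le k\le k(s+1)$, the polynomial $\phi_M$ is $1/k$-regular and $F(k)\le F(k(s+1))$. These intervals cover all sufficiently large integers, which proves the claim for homeomorphisms.

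Finally, apply this claim with $F(k)$ replaced by $3^{\lceil C\rceil k^2}F(k)$. Lemma E.3 then gives the bound for exact parameterizations on the same instances. ∎
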